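\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rmax}{R_{\max}}
\newcommand{\Vmax}{V_{\max}}
\newcommand{\go}{\mathsf{go}}
\newcommand{\stp}{\mathsf{stop}}

\title{A Short Convergence Proof for Bayes-Adaptive Search\\
using Repaired Simulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayes-adaptive Monte-Carlo planning (BAMCP) approximates Bayes-optimal behaviour
by searching a tree with models drawn from the posterior. Guez, Silver and Dayan
state that its root value converges in probability to a near-optimal value, with
bias $O(\log n/n)$ after $n$ simulations. Their proof rests on an analysis of UCT
that is now known to be incomplete. We give a short, direct proof that counts the
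simulations in which the search makes a mistake. It yields almost sure
convergence for every positive exploration constant. Under finite branching, it
also shows that the error left after removing sampling noise is almost surely
$O(\log n/n)$. We do not prove that rate for the expected error, because it is
false: on a five-state problem, the expected error exceeds a negative power of
$\log n$, however the exploration constant is chosen.
\end{abstract}

\section{Introduction}

An agent that is unsure of the dynamics of a Markov Decision Process (MDP) can
plan over the histories it might observe, weighting each by its current beliefs.
The BAMCP algorithm of Guez, Silver and Dayan \cite{GSD} makes this practical by
combining UCT \cite{KS} with root sampling \cite{SV}, in which one model drawn
from the posterior serves for a whole simulation.

Theorem~1 of \cite{GSD} makes two assertions about the root value $V_n$ after $n$
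simulations, for any numerical precision $\epsilon>0$ and a suitable exploration
constant $c$. The first is that $V_n$ converges in probability to a value within
$\epsilon'=\epsilon/(1-\gamma)$ of the Bayes-optimal one, where $\gamma$ is the
discount factor. The second is that the bias of $V_n$ is $O(\log n/n)$ for large
$n$. The proof identifies BAMCP in distribution with UCT on the space of
histories, and then invokes \cite{KS}. That analysis tries to carry concentration
bounds for non-stationary returns up the tree, and this step has a gap
\cite{SXX}.

Here, we avoid the need for such bounds. We \emph{repair} each simulation, by
letting an optimal policy take over at its first mistake. A repaired return has
exactly the right mean, whatever the state of the search, and it equals the actual
return if there was no mistake. All that remains is to count mistakes. One
induction does so, and gives the limit and the rate together. The only outside
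result we need is a standard bound on sums of bounded martingale differences.

This proves the first assertion in a stronger form, and the second as a statement
about almost every run on a finitely branching problem. With bias given its usual
meaning of expected error, the second assertion is false, and we give a
counterexample.

\section{Bayesian RL}

Let $S$ be a finite or countable set of states, $A$ a finite set of actions,
$\mR(s,a)$ a reward function with $|\mR|\le\Rmax$, and $\gamma\in(0,1)$. Every
discounted return is at most $\Vmax=\Rmax/(1-\gamma)$ in absolute value. The
transition kernel $\mP$ is unknown and has an arbitrary prior. A history $h$ that
ends in state $s$ determines a posterior $P(\cdot\mid h)$ and a predictive law
\[
 p(s'\mid h,a)=\int \mP(s,a,s')\,P(\mathrm{d}\mP\mid h).
\]
Planning starts from a history $h_0$, the root. The children of a node $h$ are the
histories $has'$ with $p(s'\mid h,a)>0$. We say that \emph{branching is finite} if
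each node has finitely many children. This is so whenever $S$ is finite, and also
in the infinite grid task of \cite{GSD}.

The search is cut off at the least depth $H$ with $\gamma^H\Rmax<\epsilon$. Put
$v(h)=0$ at depth $H$, and at smaller depths put
\begin{equation}\label{eq:bellman}
 q(h,a)=\mR(s,a)+\gamma\sum_{s'}p(s'\mid h,a)\,v(has'),
 \qquad v(h)=\max_a q(h,a).
\end{equation}
We call $a$ \emph{optimal} at $h$ if $q(h,a)=v(h)$; several actions may be
optimal. The cut-off changes any return by at most $\gamma^H\Vmax$, so the
Bayes-optimal value $V^*$ satisfies
\begin{equation}\label{eq:trunc}
 |v(h_0)-V^*(h_0)|\le\gamma^H\Vmax<\epsilon'.
\end{equation}
If $H=0$, no search takes place and $V_n=0=v(h_0)$. We therefore assume $H\ge1$.

\section{The BAMCP algorithm}

\subsection{Algorithm Description}

We recall Algorithm~1 of \cite{GSD}. Each simulation draws an independent model
$\mP$ from $P(\cdot\mid h_0)$ and takes all its transitions from that model.
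(Drawing the model lazily does not alter their law.) The simulation descends from
the root and stops at depth $H$. At a node $h$ that has been visited before, it
takes an action that maximizes the \emph{index}
\begin{equation}\label{eq:index}
 Q(h,a)+c\sqrt{\frac{\log N(h)}{N(h,a)}}.
\end{equation}
Here $N(h)$ counts the visits to $h$, $N(h,a)$ counts those at which $a$ was
taken, and $Q(h,a)$ is the average of the discounted returns $G_1,G_2,\dots$ from
$h$ on the latter visits. An untried action has $Q=0$ and index $+\infty$.
Logarithms are natural.

On a first visit to a node, the action there and all later actions come from a
rollout policy, and the later nodes do not count as visited.\footnote{In the
pseudo-code of \cite{GSD}, a rollout runs one step past depth $H$. Our proofs
apply with or without this extra step.} The rollout policy and the tie-breaking
rule may be randomized, but do not look at the sampled model. After $n$
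simulations we have $N(h_0)=n$. The algorithm then recommends an action $a_n$ that
maximizes $Q(h_0,\cdot)$, and its root value is $V_n=Q(h_0,a_n)$.

\subsection{Repaired Simulations}

Call an action in a simulation a \emph{mistake} if it is suboptimal or comes from
the rollout policy. Let $M(h)$ be the number of visits to $h$ on which a mistake
is made at $h$ or later. At depth $H$ we have $M(h)=0$.

Consider the $k$th visit to $(h,a)$. Copy that simulation through the action $a$
and the state that follows, and continue copying until it is about to make a
mistake. From there on, follow a fixed optimal policy instead, with new
transitions drawn from the same sampled model. Stop at depth $H$, and let $Y_k$ be
the discounted return from $h$. This \emph{repaired return} exists only in the
analysis. It splits the error of an action value into \emph{sampling noise} $Z$
and \emph{search bias} $B$:
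\begin{equation}\label{eq:split}
 Q(h,a)-q(h,a)=
 \underbrace{\frac{1}{N(h,a)}\sum_{k\le N(h,a)}\bigl(Y_k-q(h,a)\bigr)}_{Z(h,a)}
 +\underbrace{\frac{1}{N(h,a)}\sum_{k\le N(h,a)}(G_k-Y_k)}_{B(h,a)}.
\end{equation}
We will see that each term of $Z$ has conditional mean zero. A term of $B$
vanishes unless it comes from the first visit to $h$, or the ensuing visit to a
child contains a mistake. Hence
\begin{equation}\label{eq:bias}
 |B(h,a)|\le 2\Vmax\frac{M(h,a)}{N(h,a)},
 \qquad\text{where}\quad M(h,a)=1+\sum_{s'}M(has').
\end{equation}

\subsection{Theoretical properties}

\begin{theorem}\label{th:conv}
For every $\epsilon>0$ and every $c>0$, the following hold almost surely.
\begin{enumerate}
\item[(a)] $V_n\to v(h_0)$, which is within $\epsilon'=\epsilon/(1-\gamma)$ of
$V^*(h_0)$, and $a_n$ is optimal for all large $n$.
\item[(b)] If branching is finite, only $O(\log n)$ of the first $n$ simulations
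contain a mistake, and
\[
 V_n=v(h_0)+Z(h_0,a_n)+O\!\left(\frac{\log n}{n}\right).
\]
\end{enumerate}
The implied constants may depend on the run.
\end{theorem}

Part (a) implies the convergence in probability asserted in \cite{GSD}, with no
lower threshold on $c$. Since $V_n$ is bounded, it also gives $\E V_n\to v(h_0)$.
Part (b) gives the asserted rate for the search bias. That rate does not survive
taking expectations.

\begin{theorem}\label{th:lower}
There is a problem with five states and two actions such that, for every
$\epsilon\in(0,2]$, every $c>0$, and any rollout policy and tie-breaking rule, we
have $v(h_0)=V^*(h_0)$ and
\[
 v(h_0)-\E V_n\ \ge\ \kappa\,(\log n)^{-c^2\log 2}
\]
for some $\kappa>0$ and all large $n$. In particular, $\E V_n-v(h_0)$ is not
$O(\log n/n)$ for any choice of $c$.
\end{theorem}

Both theorems are proved in the supplementary material below.

\section{Related Work}

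Root sampling is due to Silver and Veness \cite{SV}. The fact that the models
reaching a node follow the posterior at that node is established for BAMCP in
Lemma~1 of \cite{GSD}, by a joint induction on histories and beliefs. We use the
same fact, and derive it from one application of Bayes' rule.

Shah, Xie and Xu \cite{SXX} describe the gap in \cite{KS}, and obtain finite-time
bounds after replacing the logarithmic bonus by a polynomial one. Polynomial
bonuses are also analysed by Auger et al.\ \cite{ACT} and, under partial
observability, by Kong and Indelman \cite{KI}. These results do not cover the
index~\eqref{eq:index}.

The closest work, and the simplest earlier argument we know for this index, is
that of Dong, Wang and Ross \cite{DWR}, which builds on \cite{WYSR}. They prove
almost sure convergence of Monte-Carlo UCB on a class of finite MDPs that includes
those of finite horizon. We share their plan of a backward induction along a fixed
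run, and their proof already contains a logarithmic count of suboptimal actions.
(For bandits, see also \cite{FG}.) Their induction rebuilds each action value from
empirical transition frequencies and the average returns of successor states. To
reach BAMCP by that route, one must add the reduction of \cite{GSD}, then treat
rollouts, tied actions and infinite state spaces, and argue separately for a rate.
Repaired returns remove the reduction and the state averages, treat rollouts like
any other mistake, and leave an induction on a single count that itself bounds the
search bias. Comparing two trajectories that agree until a bad event is a familiar
device in RL \cite{KeS}. Our treatment of ties at the root uses the observation
that UCB balances its visits between equally good arms \cite{KZ}.

The counterexample joins two known effects. Audibert et al.\ \cite{AMS} show that
the regret of UCB has only polynomial tails, which is why Shah et al.\ doubt the
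concentration claimed in \cite{KS}. Coquelin and Munos \cite{CM} show that each
level of a deterministic chain can lengthen a delay exponentially. Their delay is
finite, so it does not by itself contradict an asymptotic rate.

\section{A Five-State Task}\label{sec:task}

\paragraph{Domain}
The states are $s_0,s_1,s_2,w,z$, the actions are $\go$ and $\stp$, and
$\gamma=1/2$. The search starts at $s_0$. The only unknown is a probability
$\theta$, with a uniform prior on $[0,1]$. Each entry below gives the reward and
then the next state.
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
 & $s_0$ & $s_1$ & $s_2$ & $w$ & $z$\\ \hline
$\go$ & $1;\ s_1$ & $0;\ s_2$ & $0;\ w$ with probability $\theta$, else $z$
 & $16;\ z$ & $0;\ z$\\
$\stp$ & $0;\ z$ & $1;\ z$ & $1;\ z$ & $16;\ z$ & $0;\ z$\\ \hline
\end{tabular}
\end{center}
Stopping at $s_0$, $s_1$ or $s_2$ gives a root return of $0$, $3/2$ or $5/4$
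respectively. Taking $\go$ three times gives $1$ or $3$, each with probability
$1/2$. For $\epsilon\le2$ we have $H\ge4$, so no reward is cut off and
$v(h_0)=V^*(h_0)=2$.

\paragraph{Results}
This is the problem in Theorem~\ref{th:lower}. Informally, $k$ initial failures to
reach $w$ make the search prefer $\stp$ at $s_2$ for exponentially many visits.
Those visits make $\go$ look poor at $s_1$, where it is then neglected for doubly
exponentially many simulations. So $O(\log\log n)$ unlucky coin tosses spoil a
search of length $n$. This becomes rare as $n$ grows, in keeping with
Theorem~\ref{th:conv}, but only very slowly. The proof is unchanged if $\theta$ is
known to be $1/2$, so the effect is due to UCT and not to root sampling.

\section{Future Work}

Our argument does not bound the constants in Theorem~\ref{th:conv}(b), and the
example shows that they can be very large with appreciable probability. It would
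be useful to determine the worst-case rate of the expected error at each depth. We
expect longer chains to force iterated logarithms, but have not proved this.

\section{Conclusion}

Repairing simulations separates the error of BAMCP into a martingale average and a
term controlled by the number of mistakes. A single induction then gives almost
sure convergence and, under finite branching, a search bias of $O(\log n/n)$. The
same rate for the expected error fails for every exploration constant.

\begin{thebibliography}{99}
\footnotesize

\bibitem{AMS} J.-Y. Audibert, R. Munos, and C. Szepesv\'ari.
Exploration--exploitation tradeoff using variance estimates in multi-armed
bandits. \emph{Theoretical Computer Science}, 410(19), 2009.

\bibitem{ACT} D. Auger, A. Cou\"etoux, and O. Teytaud. Continuous upper confidence
trees with polynomial exploration -- consistency. In \emph{ECML PKDD}, 2013.

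\bibitem{Az} K. Azuma. Weighted sums of certain dependent random variables.
\emph{T\^ohoku Mathematical Journal}, 19, 1967.

\bibitem{CM} P.-A. Coquelin and R. Munos. Bandit algorithms for tree search. In
\emph{UAI}, 2007.

\bibitem{DWR} Z. Dong, C. Wang, and K. Ross. On the convergence of Monte Carlo UCB
for random-length episodic MDPs. arXiv:2209.02864, 2022.

\bibitem{FG} L. Fan and P. W. Glynn. The typical behavior of bandit algorithms.
arXiv:2210.05660, 2022.

\bibitem{GSD} A. Guez, D. Silver, and P. Dayan. Efficient Bayes-adaptive
reinforcement learning using sample-based search. In \emph{NIPS}, 2012.
arXiv:1205.3109.

\bibitem{Ho} W. Hoeffding. Probability inequalities for sums of bounded random
variables. \emph{Journal of the American Statistical Association}, 58, 1963.

\bibitem{KZ} A. Kalvit and A. Zeevi. A closer look at the worst-case behavior of
multi-armed bandit algorithms. arXiv:2106.02126, 2021.

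\bibitem{KeS} M. Kearns and S. Singh. Near-optimal reinforcement learning in
polynomial time. \emph{Machine Learning}, 49, 2002.

\bibitem{KS} L. Kocsis and C. Szepesv\'ari. Bandit based Monte-Carlo planning. In
\emph{ECML}, 2006.

\bibitem{KI} D. Kong and V. Indelman. Finite-time analysis of MCTS in continuous
POMDP planning. arXiv:2605.07703, 2026.

\bibitem{SXX} D. Shah, Q. Xie, and Z. Xu. Non-asymptotic analysis of Monte Carlo
tree search. arXiv:1902.05213, 2019.

\bibitem{SV} D. Silver and J. Veness. Monte-Carlo planning in large POMDPs. In
\emph{NIPS}, 2010.

\bibitem{WYSR} C. Wang, S. Yuan, K. Shao, and K. Ross. On the convergence of the
Monte Carlo exploring starts algorithm for reinforcement learning.
arXiv:2002.03585, 2020.

\end{thebibliography}

\clearpage
\section*{Supplementary Material}

\subsection*{Proof of Theorem~\ref{th:conv} and comments}

The maximal Azuma--Hoeffding inequality \cite{Az,Ho} states that martingale
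differences with $|\xi_k|\le L$ satisfy
$\Pr(\max_{k\le m}|\xi_1+\dots+\xi_k|\ge x)\le2\exp(-x^2/(2mL^2))$. Taking $m=2^j$
and $x=\eta\sqrt{j2^j}$ for arbitrary $\eta>0$, the Borel--Cantelli lemma gives
\begin{equation}\label{eq:slln}
 \frac{\xi_1+\dots+\xi_m}{m}=o\!\left(\sqrt{\frac{\log m}{m}}\right)
 \quad\text{almost surely.}
\end{equation}
Except when handling ties at the root in part (b), we use only that these averages
tend to zero.

\begin{lemma}\label{le:mart}
Fix $(h,a)$ and $K\subseteq S$, and let $s'_k$ be the state that follows the $k$th
visit to $(h,a)$. Then $Y_k-q(h,a)$ and $\mathbf{1}[s'_k\in K]-p(K\mid h,a)$, each
set to $0$ if there is no $k$th visit, are bounded martingale difference
sequences.
\end{lemma}

\begin{proof}
Condition on the first $i-1$ simulations and their repairs, and on the random
numbers that simulation $i$ uses for tie-breaking and rollout actions. Its model
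$\mP$ still has law $P(\cdot\mid h_0)$. Follow simulation $i$, switching to the
repaired trajectory if it visits $(h,a)$. Each action along the way is now a
function of the history so far. So, for a history $g$ consistent with these
actions, the probability of reaching $g$ given $\mP$ is the likelihood
$\prod_j\mP(s_j,a_j,s_{j+1})$ of the transitions from $h_0$ to $g$. By Bayes'
rule, $\mP$ has law $P(\cdot\mid g)$ given that $g$ is reached. The next state
therefore has law $p(\cdot\mid g,b)$, where $b$ is the action taken at $g$.

In particular, given a visit to $(h,a)$, the next state has law $p(\cdot\mid h,a)$.
All later actions are optimal, so by \eqref{eq:bellman} the repaired return has
mean $q(h,a)$. The conditioning determines whether this visit is the $k$th, and
also the earlier terms of both sequences. Summing over $i$ proves the lemma.
\end{proof}

The second lemma holds on every run.

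\begin{lemma}\label{le:ucb}
Let $h$ have depth less than $H$.
\begin{enumerate}
\item[(i)] When an action $a$ is repeated at $h$, every action has been tried
there. If at that moment $Q(h,a)\le Q(h,b)-\delta$ for some $b$ and $\delta>0$,
then $N(h,a)\le(c/\delta)^2\log N(h)$.
\item[(ii)] If $N(h)\to\infty$, then $N(h,a)\to\infty$ for every $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The index of $a$ is finite and maximal. So no action is untried, and the bonus
of $a$ is at least $\delta$.
(ii) Suppose that $N(h,a)\le m$ forever, where $m\ge1$. Any action taken at least
$4m$ times has a bonus below that of $a$ by at least $\frac c2\sqrt{\log N(h)/m}$.
Once this exceeds $2\Vmax$, no such action is chosen. All the counts at $h$ are
then bounded, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:conv}]
Fix a run on which \eqref{eq:slln} holds for the sequences of Lemma~\ref{le:mart},
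for all $(h,a)$ and all finite $K$. These are countably many almost sure
conditions. We claim that, at every node visited infinitely often,
\begin{equation}\label{eq:claim}
 M(h)=o(N(h)),\qquad\text{and}\qquad
 M(h)=O(\log N(h))\ \text{ if branching is finite.}
\end{equation}

\emph{Base case:} At depth $H$ we have $M(h)=0$.

\emph{Step case:} Let $N(h)\to\infty$, and assume the claim for the children of
$h$. Every $N(h,a)$ tends to infinity by Lemma~\ref{le:ucb}(ii). In the sum
defining $M(h,a)$, each child has $N(has')\le N(h,a)$, and a child visited finitely
often contributes $O(1)$. With finite branching, this gives
$M(h,a)=O(\log N(h,a))$. In general, the children with $s'$ in a finite set $K$
contribute $o(N(h,a))$, and the others receive at most
$(1-p(K\mid h,a)+o(1))N(h,a)$ visits in total. Letting $K$ increase to $S$ gives
$M(h,a)=o(N(h,a))$.

By \eqref{eq:split} and \eqref{eq:bias}, it follows that $Q(h,a)\to q(h,a)$ for
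every $a$. Each suboptimal action thus eventually trails an optimal one by a fixed
$\delta>0$, and by Lemma~\ref{le:ucb}(i) it is taken $O(\log N(h))$ times. A visit
counted by $M(h)$ takes a suboptimal action at $h$, or is the first visit to $h$,
or is counted at a child. Therefore
\[
 M(h)\le\sum_{a\text{ suboptimal}}N(h,a)+\sum_a M(h,a),
\]
which proves \eqref{eq:claim}.

At the root, the step case gives $Q(h_0,a)\to q(h_0,a)$ for every $a$. Together
with \eqref{eq:trunc}, this proves (a).

With finite branching, it also gives $M(h_0)=O(\log n)$ and
$B(h_0,a)=O(\log N(h_0,a)/N(h_0,a))$. Part (b) then follows from \eqref{eq:split},
provided each optimal root action receives a fraction of the visits that is
eventually bounded away from zero. If there is only one such action, it receives
$n-O(\log n)$ visits. If there are several, then \eqref{eq:slln} and the bound on
$B$ show that each has index
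\[
 v(h_0)+(c+o(1))\sqrt{\log n/N(h_0,a)}.
\]
So for optimal $a$ and $b$, and large $n$, action $b$ is chosen only if
$N(h_0,b)\le2N(h_0,a)$. Hence $N(h_0,b)\le2N(h_0,a)+O(1)$ at all times. Summing
over the actions gives $n\le2|A|\,N(h_0,a)+O(\log n)$, as required.
\end{proof}

The noise term in (b) cannot be omitted: with one action and a return decided by a
fair coin, $V_n$ fluctuates on the scale $n^{-1/2}$. Nor can the branching
assumption simply be dropped. Let $H\ge2$, and let both of two root actions lead to
state $j\ge1$ with probability proportional to $j^{-2}$. At state $j$, one action
pays $1$, the other pays $0$, and the rollout policy picks the latter. No other
rewards are paid, and both actions lead to an absorbing state. Then $Y_k=\gamma$
and $Z=0$ at the root, while $G_k=0$ whenever a root action produces a successor
for the first time. By a union bound and Borel--Cantelli, almost surely the first
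$N$ draws include every $j\le N^{1/3}$ for all large $N$. Hence
$v(h_0)-V_n\ge\frac\gamma2n^{-2/3}$ for all large $n$.

\subsection*{Proof of Theorem~\ref{th:lower}}

\begin{proof}
In the task of Section~\ref{sec:task}, let $h_1$ and $h_2$ be the nodes reached by
taking $\go$ once and twice. Fix $n\ge2$, consider the first $n$ simulations, and
put
\[
 \ell=1+c^2\log n,\qquad
 m=\lceil16c^2\log n\rceil+16,\qquad
 k=\lfloor c^2\log m\rfloor+1.
\]
Let $E$ be the event that none of the first $k$ visits to $(h_2,\go)$ leads to $w$.
Each simulation draws a new $\theta$, which has no influence before that
transition. Each such visit is thus a new fair coin toss, and
\[
 \Pr(E)\ge2^{-k}\ge\tfrac12\,m^{-c^2\log2}.
\]

\emph{At the root,} $\stp$ returns $0$ and $\go$ returns a value in $[1,3]$. On
every run, therefore, $V_n=Q(h_0,\go)$, and $N(h_0,\stp)\le\ell$ by
Lemma~\ref{le:ucb}(i). If $\bar G_n$ is the average of all $n$ root returns, then
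\begin{equation}\label{eq:avg}
 V_n-\bar G_n=\frac{N(h_0,\stp)}{n}\,Q(h_0,\go)\le\frac{3\ell}{n}.
\end{equation}

\emph{At $h_2$,} $\stp$ returns $1$, and on $E$ the first $k$ returns of $\go$ are
$0$. By Lemma~\ref{le:ucb}(i), taking $\go$ for a $(k+1)$th time within the first
$m$ visits would require $k\le c^2\log m$, which is false. So on $E$, each of the
first $m$ returns from $h_2$ is at most $1$.

\emph{At $h_1$,} $\stp$ returns $1$. At most one return of $\go$ comes from the
first visit to $h_1$, and that return is at most $4$. Every other return of $\go$
is half the return of the corresponding visit to $h_2$. So on $E$, whenever
$N(h_1,\go)=m$ we have
\[
 Q(h_1,\go)\le\frac12+\frac4m\le\frac34.
\]
By Lemma~\ref{le:ucb}(i), taking $\go$ once more would require $m\le16c^2\log n$,
which is false. Since $N(h_1)\ge N(h_0,\go)-1\ge n-\ell-1$, we conclude that
\begin{equation}\label{eq:stuck}
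 N(h_1,\stp)\ge n-\ell-1-m\qquad\text{on }E.
\end{equation}

Finally, given its actions at $s_0$, $s_1$ and $s_2$, a simulation has expected
root return at most $2$, and exactly $3/2$ if it stops at $s_1$. Hence
$\E\bar G_n\le2-\E N(h_1,\stp)/(2n)$. Combining this with \eqref{eq:avg} and
\eqref{eq:stuck},
\[
 2-\E V_n\ \ge\ \frac14\,m^{-c^2\log2}\left(1-\frac{\ell+1+m}{n}\right)
 -\frac{3\ell}{n}
\]
for all $n$ large enough that the bracket is positive. Both $\ell$ and $m$ are
$O(\log n)$, so the theorem follows.
\end{proof}

\end{document}
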